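# Simulation Region of the Gaussian MIMO Wiretap Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity-equivocation region of the Gaussian multiple-input multiple-output (MIMO) wiretap channel tells how many public and confidential bits the channel can deliver. We ask how many it takes to build the channel. A transmitter has a public link, a confidential link, and public common randomness. For every admissible input block, it must give the legitimate user its channel output while revealing only what the eavesdropper could have generated from its own output. Both requirements concern marginal laws and are measured in total variation.

We find the entire region of the three rates for arbitrary gain matrices, under a positive-definite covariance constraint and under a total power constraint. In both cases, the infimum of the confidential rate is the secrecy capacity. Under a covariance constraint and with unlimited common randomness, the smallest total link rate is the legitimate user's capacity, and the two minima are attained together if and only if an explicit matrix inequality holds. This inequality can fail with two transmit antennas.

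## 1 Introduction

A Gaussian MIMO wiretap channel can carry a confidential message, which is hidden from the eavesdropper, together with a public message, which need not be. Ekrem and Ulukus [1] found all achievable rates, allowing a common message as well. Without the common message, and under a covariance constraint, the region has a single corner [1], [2]. The confidential rate can equal the secrecy capacity $C_S$ while the total rate equals the legitimate user's capacity $C_Y$.

In this paper we reverse the direction. We start from a noiseless public link, a noiseless confidential link and public common randomness, and we use them to simulate the channel. We determine all rate triples for which this is possible. Under a covariance constraint, every optimal triple is approached by enhancing the channel and then describing the enhanced channel in two layers. Channel enhancement, introduced in [3] as a device for converse proofs, thus has an operational meaning.

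With unlimited common randomness, a confidential rate of $C_S$ suffices, and so does a total rate of $C_Y$. However, the two cannot always be had together, and we determine exactly when they can. For the remaining channels, secrecy costs no rate when the channel is used, but it does when the channel is built.

The converse rests on a matching lemma. It replaces the random variables of an arbitrary code by four covariance matrices that obey the Gaussian constraints and reproduce four conditional entropies exactly. Its proof uses the I-MMSE relation [4] and the estimation argument of [5]. Taking an optimal Gaussian solution as the reference for such an integral is an established idea, see [6], [7]. Here we apply it to the squared entropy mismatch, which avoids Lagrange multipliers and any reduction to the aligned channel.

The closest earlier results are the following.

i) Without secrecy, the problem is that of the reverse Shannon theorem [8], whose trade-off with common randomness is found in [9], [10]. Our region gives the Gaussian MIMO form of this trade-off when the public link is removed. Our code is built from the likelihood encoder of [9].

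ii) In [11], a physically degraded and simultaneously maximizable wiretap channel is replaced by a public and a confidential link, without reducing the secrecy capacity of the surrounding network. Every Gaussian MIMO wiretap channel has a degraded enhancement with the same secrecy capacity [12]–[14], so the sufficiency of $C_S$ is to be expected from [11]. What we add is the full trade-off and its converse.

iii) Our secrecy criterion is adapted from the formation of discrete sources [15]–[17]. The cost $I(Z;U)$ of making a transcript reproducible by the eavesdropper appears in [16].

iv) An inner bound for secure channel simulation with discrete i.i.d. inputs, under a different secrecy criterion, is given in [18].

## 2 Simulation of Wiretap Channels

Take a memoryless wiretap channel with input $X$, legitimate output $Y$ and eavesdropper output $Z$, together with a set of admissible input blocks. Logarithms are natural, and $d$ denotes total variation distance.

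An $(n,R_c,R_p,R_s)$ simulation code uses sets $\mathcal W_c,\mathcal W_p,\mathcal W_s$ of sizes at most $e^{nR_c},e^{nR_p},e^{nR_s}$. The common randomness $W_c$ is uniform on $\mathcal W_c$ and is known to all three parties. The code consists of three stochastic maps:

- an encoder, from $(x^n,W_c)$ to a public message $W_p$ and a confidential message $W_s$;
- a decoder, from $(W_c,W_p,W_s)$ to an output $\hat Y^n$;
- an emulator, from $Z^n$ to an element $U$ of $\mathcal W_c\times\mathcal W_p$.

The eavesdropper sees $(W_c,W_p)$. The emulator, which does not know $x^n$, certifies that the eavesdropper of the original channel could have produced this view by itself. The error at the input $x^n$ is

$$
e(x^n)=d\big(P_{\hat Y^n|x^n},P_{Y^n|x^n}\big)+d\big(P_{W_cW_p|x^n},P_{U|x^n}\big). \tag{1}
$$

A nonnegative triple $(R_c,R_p,R_s)$ is achievable if, for some sequence of codes, $e(x^n)\to0$ uniformly over admissible inputs. The *simulation region* is the closure of the set of achievable triples.

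Any wiretap code with admissible codewords can be run over the simulated channel. Its error probability grows by at most $\sup e(x^n)$, and so does the eavesdropper's probability of guessing any function of the messages.

Like the capacity-equivocation region, (1) depends only on the marginals $p(y|x)$ and $p(z|x)$. It does not prescribe the joint law of $\hat Y^n$ and the eavesdropper's view. The encoder sees the whole input block at once.

## 3 Gaussian MIMO Wiretap Channel

The channel to be simulated is

$$
Y=H_YX+N_Y,\qquad Z=H_ZX+N_Z. \tag{2}
$$

Here $X,Y,Z$ are real vectors of dimensions $t,r_Y,r_Z$, and the noises are zero-mean Gaussian with covariances $\Sigma_Y,\Sigma_Z\succ0$. Throughout, $H_Z$ has full row rank. This loses no generality, since whitening $Z$ and discarding its pure-noise components leaves the problem unchanged.

For $S\succ0$, let $\mathcal R(S)$ be the simulation region when the admissible inputs are those with

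$$
\hat S(x^n):=\frac1n\sum_{i=1}^n x_ix_i^\top\preceq S. \tag{3}
$$

Any two matrices $A,B\succ0$ can be written as $G^\top\mathrm{diag}(a_i)G$ and $G^\top\mathrm{diag}(b_i)G$ with $G$ invertible. Put

$$
A\vee B=G^\top\mathrm{diag}(\max\{a_i,b_i\})G,\qquad A\wedge B=G^\top\mathrm{diag}(\min\{a_i,b_i\})G .
$$

The following standard fact, proved in Appendix A, shows in particular that the choice of $G$ is immaterial.

**Lemma 1.** *Among all common upper bounds of $A$ and $B$, the matrix $A\vee B$ is the unique one of smallest determinant. Among all positive-definite common lower bounds, $A\wedge B$ is the unique one of largest determinant. Moreover, $|A\vee B|\,|A\wedge B|=|A|\,|B|$.*

Define $J_Y=S^{-1}+H_Y^\top\Sigma_Y^{-1}H_Y$ and $J_Z=S^{-1}+H_Z^\top\Sigma_Z^{-1}H_Z$, and let

$$
C_Y=\frac12\log|S||J_Y|,\qquad C_Z=\frac12\log|S||J_Z|,\qquad C_S=\frac12\log\frac{|J_Y\vee J_Z|}{|J_Z|}. \tag{4}
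$$

The last expression is the closed form of the secrecy capacity found in [19]. We recall what the channel delivers, for comparison only.

**Theorem 1 ([1], [2]).** *Under the covariance constraint $S$ and with no common message, the capacity region for a public and a confidential message consists of the nonnegative pairs with $R_s\le C_S$ and $R_p+R_s\le C_Y$.*

By an *enhancement* we mean a pair $\theta=(\tilde\Sigma_Y,\tilde\Sigma_Z)$ with

$$
0\prec\tilde\Sigma_Y\prec\Sigma_Y,\qquad \tilde\Sigma_Z\succ\Sigma_Z .
$$

It strengthens the legitimate user and weakens the eavesdropper. A tilde on $J_Y,J_Z,C_Z$ or $C_S$ means that the quantity is computed with these noise covariances. We also set

$$
\Delta_Y=\frac12\log\frac{|\Sigma_Y|}{|\Sigma_Y-\tilde\Sigma_Y|},\qquad
\Delta_Z=\frac12\log\frac{|\tilde\Sigma_Z|}{|\tilde\Sigma_Z-\Sigma_Z|}.
$$

Our main result is as follows.

**Theorem 2.** *For $S\succ0$ and $H_Z$ of full row rank, $\mathcal R(S)$ is the closure of the set of nonnegative triples $(R_c,R_p,R_s)$ such that*

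$$
\begin{aligned}
R_s&\ge\tilde C_S\\
R_p+R_s&\ge\tilde C_S+\tilde C_Z\\
R_c+R_p+R_s&\ge\tilde C_S+\tilde C_Z+\max\{\Delta_Y,\Delta_Z\}
\end{aligned}\tag{5}
$$

*for some enhancement $\theta$.*

The rate $\tilde C_Z$ pays for a public description of the weakened eavesdropper's output. The rate $\tilde C_S$ pays for a confidential refinement of that description. The last term is the randomness needed to hide the discreteness of the code, and it diverges as the enhanced channel approaches the original one.

Letting $\theta\to(\Sigma_Y,\Sigma_Z)$ shows that any $R_s>C_S$ is enough, even with $R_c=0$, if $R_p$ is large.

### 3.1 Simulation Region with Unlimited Common Randomness

Let $\mathcal R_\infty(S)$ be the closure of the set of pairs $(R_p,R_s)$ such that $(R_c,R_p,R_s)\in\mathcal R(S)$ for some $R_c$.

**Theorem 3.** *For $S\succ0$, the region $\mathcal R_\infty(S)$ consists of the nonnegative pairs with*

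$$
R_s\ge\frac12\log\frac{|J|}{|J'|},\qquad R_p+R_s\ge\frac12\log|S||J| \tag{6}
$$

*for some $J,J'$ satisfying $S^{-1}\preceq J'\preceq J_Z$, $J\succeq J_Y$ and $J\succeq J'$. On this region, $\min R_s=C_S$ and $\min(R_p+R_s)=C_Y$. One pair attains both minima, so that $\mathcal R_\infty(S)$ meets the region of Theorem 1, if and only if*

$$
J_Y\wedge J_Z\succeq S^{-1}. \tag{7}
$$

Condition (7) holds for degraded channels, where $J_Y\wedge J_Z$ is $J_Y$ or $J_Z$. It also holds for every aligned channel ($H_Y=H_Z=I$) with $\Sigma_Y,\Sigma_Z\preceq S$. Indeed, in that case $J_Y,J_Z\succeq2S^{-1}$, and so

$$
(J_Y\wedge J_Z)^{-1}\preceq J_Y^{-1}+J_Z^{-1}\preceq S .
$$

For a channel on which (7) fails, take $S=I_2$, $H_Y=[3\ \ 0]$, $H_Z=[3\ \ 1]$ and unit noise variances. The roots of $|J_Y-\lambda J_Z|=0$ are $(15\pm\sqrt{115})/11$, and $J'=I+\beta H_Z^\top H_Z$ with $0\le\beta\le1$.

A total rate of $C_Y$ forces $J=J_Y$, and hence $\beta=0$. A confidential rate of $C_S$ forces $\beta=1$, because $H_Z$ does not annihilate the top generalized eigenvector, so lowering $\beta$ raises the top root. In bits per channel use, we get the following rounded values.

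| | Confidential rate | Total rate |
|---|---|---|
| Delivered by the channel | 0.61 | 1.66 |
| Simulation at the least confidential rate | 0.61 | 2.34 |
| Simulation at the least total rate | 1.66 | 1.66 |

### 3.2 Simulation Region under a Power Constraint

For $P>0$, let $\mathcal R(P)$ be the simulation region when the admissible inputs are those with $\mathrm{tr}\,\hat S(x^n)\le P$. The corresponding capacity-equivocation region is a union over covariance constraints [1, Corollary 1]. The simulation region is an intersection.

**Theorem 4.** *For every $P>0$,*

$$
\mathcal R(P)=\bigcap_{S\succ0,\ \mathrm{tr}\,S\le P}\mathcal R(S).
$$

The transmitter cannot simply choose the enhancement that suits $\hat S(x^n)$, since this choice may reveal something that $Z^n$ does not. We show that it can be made from $H_Z\hat S(x^n)H_Z^\top$ alone.

Taking $\tilde\Sigma_Y=\Sigma_Y/(1+\eta)$ and $\tilde\Sigma_Z=(1+\eta)\Sigma_Z$ gives $\tilde C_S\le C_S+t\log(1+\eta)$ for all $S$, and the other terms of (5) stay bounded for $\mathrm{tr}\,S\le P$. Hence the infimum of $R_s$ over $\mathcal R(P)$ is $\sup_{\mathrm{tr}\,S\le P}C_S$, the secrecy capacity under the power constraint.

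## 4 Proof of Theorem 2: Converse

Fix a rate triple and write $\bar R=R_c+R_p+R_s$. Let $\phi(\theta,S)$ be the largest of the three differences, right side minus left side, in (5). Since $R_s$ appears in every line, the triple lies in the region claimed by Theorem 2 if and only if $\inf_\theta\phi(\theta,S)\le0$.

Replacing $S$ by $\alpha S$, with $\alpha\ge1$, decreases $\tilde J_Y$ and $\tilde J_Z$ by a factor of at most $\alpha$. By Lemma 1, $|\tilde J_Y\vee\tilde J_Z|$ does not increase. Therefore

$$
\phi(\theta,\alpha S)\le\phi(\theta,S)+\frac t2\log\alpha. \tag{8}
$$

### 4.1 A Description by Covariance Matrices

For $X\sim\mathcal N(0,S)$, let $\Omega$ and $K_Z$ be the covariance matrices of $(X,Y)$ and of $Z$. The matrix $F=SH_Z^\top K_Z^{-1}$ is injective, and

$$
X=FZ+N,\qquad N\sim\mathcal N(0,J_Z^{-1})\ \text{ independent of } Z. \tag{9}
$$

Let $\mathcal F(S)$ be the set of quadruples $D=(D_1,D_2,D_3,D_4)$ of positive semi-definite matrices with

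$$
\mathrm{diag}(D_1,D_2)\preceq\Omega,\qquad D_1\preceq D_3\preceq S,\qquad J_Z^{-1}+FD_4F^\top\preceq D_3. \tag{10}
$$

We call $D$ positive-definite when all four matrices are. For such $D$, let $\psi(D,S)$ be the largest of the four numbers

$$
\begin{gathered}
\frac12\log\frac{|D_3|}{|D_1|}-R_s,\qquad \frac12\log\frac{|S|}{|D_1|}-R_p-R_s,\\
\frac12\log\frac{|\Omega|}{|D_1||D_2|}-\bar R,\qquad \frac12\log\frac{|D_3||K_Z|}{|D_1||D_4|}-\bar R .
\end{gathered}\tag{11}
$$

Given $\theta$, let $\tilde Z$ be $Z$ plus independent Gaussian noise of covariance $\tilde\Sigma_Z-\Sigma_Z$, and put

$$
D(\theta)=\big((\tilde J_Y\vee\tilde J_Z)^{-1},\ \Sigma_Y-\tilde\Sigma_Y,\ \tilde J_Z^{-1},\ \mathrm{Cov}(Z|\tilde Z)\big).
$$

**Lemma 2.** *Let $\theta$ be an enhancement, and let $D\in\mathcal F(S)$ be positive-definite.*

*(a) $D(\theta)\in\mathcal F(S)$ and $\psi(D(\theta),S)=\phi(\theta,S)$.*

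*(b) If $D_2=D_2(\theta)$ and $D_3=D_3(\theta)$, then $\phi(\theta,S)\le\psi(D,S)$.*

*(c) $\inf_{\theta'}\phi(\theta',S)\le\psi(D,S)$.*

Appendix B contains the proof. The matching lemma, proved in Appendix C, produces such a quadruple from non-Gaussian random variables.

**Lemma 3.** *Let $X^n$ be i.i.d. $\mathcal N(0,S)$, with eavesdropper output $Z^n$. Let $V$ be finite-valued, let $U$ be a function of $V$, and let $\bar Y^n$ have finite differential entropy. Assume the Markov chains*

$$
X^n\to Z^n\to U,\qquad X^n\to V\to\bar Y^n .
$$

*Assume also that the second-moment matrix of $(X_i,\bar Y_i)$, averaged over $i$, is at most $\alpha\Omega$ for some $\alpha\ge1$. Then some positive-definite $D$ satisfies (10), with $\alpha\Omega$ in place of $\Omega$, and has $\frac n2\log|2\pi eD_k|=h_k$ for all $k$, where*

$$
(h_1,h_2,h_3,h_4)=\big(h(X^n|V),\ h(\bar Y^n|V),\ h(X^n|U),\ h(Z^n|U)\big).
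$$

### 4.2 From a Code to a Quadruple

Consider a sequence of codes with vanishing error. Fix $\eta>0$ and put $S'=S/(1+\eta)$. In this subsection, $\Omega$ and $K_Z$ are computed with $S'$. Let $X^n$ be i.i.d. $\mathcal N(0,S')$. It is admissible with probability tending to one, and we extend the encoder arbitrarily to other inputs.

Let $U=(U_c,U_p)$ be the emulator's output on $Z^n$. By (1) and maximal coupling given $X^n$, we can realize the variables $(W_c,W_p,W_s)$ of the code on the same space so that $\Pr[U\ne(W_c,W_p)]\to0$. Put $V=(U,W_s)$. Then

$$
\begin{aligned}
I(X^n;V|U)&\le nR_s\\
I(Z^n;U)&\le n(R_c+R_p)\\
I(X^n;V)&\le I(X^n;W_c)+H(U_c|W_c)+n(R_p+R_s)=n(R_p+R_s)+o(n),
\end{aligned}\tag{12}
$$

where the last step uses the independence of $W_c$ and $X^n$, and Fano's inequality.

We next construct $\bar Y^n$. Run the decoder on $V$ with fresh randomness, and replace its output by zero if the squared norm exceeds $n(\mathrm{tr}\,\Omega+1)$. Call the result $\check Y^n$. The law of $(X^n,\check Y^n)$ approaches that of $(X^n,Y^n)$ in total variation. We can therefore adjoin a true channel output $Y^n$ such that $\mathcal E=\{\check Y^n\ne Y^n\}$ has probability $\epsilon\to0$.

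Let $\bar N^n$ be i.i.d. $\mathcal N(0,\eta\Sigma_Y)$ and independent of everything else. Define

$$
\bar Y^n=\check Y^n+\bar N^n,\qquad Y_\eta^n=Y^n+\bar N^n .
$$

Then $X^n\to V\to\bar Y^n$, and $h(\bar Y^n)$ is finite.

The vectors $(X^n,\bar Y^n)$ and $(X^n,Y^n_\eta)$ agree outside $\mathcal E$, and their norms have fourth moments $O(n^2)$. By the Cauchy–Schwarz inequality, the averaged second-moment matrix of $(X_i,\bar Y_i)$ converges to $\Omega+\mathrm{diag}(0,\eta\Sigma_Y)$, which is at most $(1+\eta)\Omega$. So Lemma 3 applies with $\alpha=1+2\eta$ for large $n$.

Conditioning on the indicator of $\mathcal E$ lowers an entropy by between $0$ and $\log2$. Hence, for a constant $c$,

$$
\begin{aligned}
h(Y_\eta^n|X^n)-h(\bar Y^n|X^n)&\le\log2+\epsilon\big[h(Y^n_\eta|X^n,\mathcal E)-h(\bar Y^n|X^n,\mathcal E)\big]\\
&\le\log2+\epsilon\Big[\frac{nr_Y}2\log\frac c\epsilon-h(\bar N^n)\Big]=o(n).
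\end{aligned}
$$

The second line uses the maximum entropy bound with $\mathbb E[\|Y_\eta^n\|^2\mid\mathcal E]=O(n/\epsilon)$, and the independence of $\bar N^n$. Since $h(Y^n_\eta|X^n)\ge h(Y^n|X^n)$ and $H(V)\le n\bar R$, we obtain

$$
h(X^n|V)+h(\bar Y^n|V)=h(X^n,\bar Y^n|V)\ge\frac n2\log|2\pi e\Omega|-n\bar R-o(n). \tag{13}
$$

Take the quadruple given by Lemma 3. By (12), the first, second and fourth numbers in (11), computed with $S'$, are at most $o(1)$. By (13), so is the third.

Dividing $D_1$ and $D_2$ by $\alpha$ puts the quadruple in $\mathcal F(S')$ and raises each number by at most $\frac{t+r_Y}2\log\alpha$. We apply Lemma 2(c), let $n\to\infty$, and use (8) to get

$$
\inf_\theta\phi(\theta,S)\le\frac{t+r_Y}2\log(1+2\eta)+\frac t2\log(1+\eta).
$$

Letting $\eta\to0$ proves the converse.

## 5 Proof of Theorem 2: Achievability

As the simulation region is closed, we may assume that $\phi(\theta,S)\le-5\delta$ for some $\theta$ and some $\delta>0$. We use the following form of the soft covering lemma (cf. [9]), which is proved in Appendix D.

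**Lemma 4.** *Let $p,q$ be positive densities and let $\ell=p/q$. Draw $c_1,\dots,c_L$ independently from $q$, and select $\nu$ with probability proportional to $\ell(c_\nu)$. Define the planted law by taking $\nu$ uniform, $c_\nu\sim p$, and the other $c_i$ independently from $q$. For every $\gamma>0$, the two laws of $(c_1,\dots,c_L,\nu)$ are within distance $\Pr_p[\ell>\gamma]+\sqrt{\gamma/L}$.*

### 5.1 Test Channels

For a small $\eta>0$, let $A=(\tilde J_Y\vee\tilde J_Z)-S^{-1}+\eta I$. Then $A\succ H_Y^\top\tilde\Sigma_Y^{-1}H_Y$, or equivalently $\tilde\Sigma_Y\succ H_YA^{-1}H_Y^\top$. The same holds with $Z$ in place of $Y$.

With $X\sim\mathcal N(0,S)$ and independent noises, define

$$
\begin{aligned}
T&=X+\mathcal N(0,A^{-1})\\
\tilde Y&=H_YT+\mathcal N(0,\tilde\Sigma_Y-H_YA^{-1}H_Y^\top)\\
\tilde Z&=H_ZT+\mathcal N(0,\tilde\Sigma_Z-H_ZA^{-1}H_Z^\top).
\end{aligned}
$$

Then $\tilde Y$ and $\tilde Z$ have the marginals of the enhanced channel. For small $\eta$,

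$$
I(X;\tilde Y,\tilde Z)\le I(X;T)=\tfrac12\log|S||S^{-1}+A|\le\tilde C_S+\tilde C_Z+\delta .
$$

Adjoin $Y$ and $Z$ so that $X\to\tilde Y\to Y$ and $X\to Z\to\tilde Z$, where the last step of each chain adds independent Gaussian noise. In terms of the $n$-fold product densities, put

$$
\ell_1=\frac{p(\tilde z^n|x^n)}{p(\tilde z^n)},\quad
\ell_2=\frac{p(\tilde y^n|x^n,\tilde z^n)}{p(\tilde y^n|\tilde z^n)},\quad
\ell_3=\frac{p(\tilde z^n|z^n)}{p(\tilde z^n)},\quad
\ell_4=\frac{p(y^n|\tilde y^n)}{p(y^n|x^n)} .
$$

The corresponding per-letter mutual informations are

$$
I_1=\tilde C_Z,\qquad I_2\le\tilde C_S+\delta,\qquad I_3=\tilde C_Z+\Delta_Z,\qquad I_4=\Delta_Y .
$$

Given an admissible $x^n$, each $\log\ell_j$ is a sum of independent terms. The $i$th term is a constant plus a quadratic form in $x_i$ and the noises. The variance of the sum is therefore $O(n+\sum_i\|x_i\|^2)=O(n)$.

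The mean of the $i$th term has the form $c+x_i^\top Gx_i$. It is an averaged relative entropy, so it is nonnegative for every $x_i$, which forces $G\succeq0$. By (3), the mean of the sum is at most $n(c+\mathrm{tr}\,GS)=nI_j$. With $\gamma_j=e^{n(I_j+\delta/2)}$, Chebyshev's inequality gives

$$
\Pr[\ell_j>\gamma_j\mid x^n]\to0\quad\text{uniformly over admissible }x^n. \tag{14}
$$

### 5.2 The Code

We use three binary strings $m_0,m_1,m_2$, with lengths rounded up from the rates

$$
r_0=\max\{\Delta_Y,\Delta_Z\}+\delta,\qquad r_1=\tilde C_Z+\delta,\qquad r_2=\tilde C_S+2\delta .
$$

The first layer consists of codewords $\tilde z^n(m_0,m_1)$ drawn independently from $p(\tilde z^n)$. The second layer consists of codewords $\tilde y^n(m_0,m_1,m_2)$ drawn independently from $p(\tilde y^n|\tilde z^n(m_0,m_1))$.

The string $m_0$ is uniform. As many of its bits as possible are taken from $W_c$, and the transmitter generates the rest. The transmitter then selects $m_1$ with probability proportional to $\ell_1$, and $m_2$ with probability proportional to $\ell_2$.

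The locally generated bits of $m_0$, followed by $m_1$, go on the public link. They are padded with zeros if there is room, and any overflow goes on the confidential link. The string $m_2$ always goes on the confidential link. Up to rounding, the confidential rate used is

$$
r_2+\big[r_1+(r_0-R_c)^+-R_p\big]^+\le R_s-\delta . \tag{15}
$$

The decoder passes $\tilde y^n(m_0,m_1,m_2)$ through $p(y^n|\tilde y^n)$.

The eavesdropper's view is a function of $(m_0,m_1)$ and the unused bits of $W_c$. Given $z^n$, the emulator selects the pair $(m_0,m_1)$ with probability proportional to $\ell_3$. It then draws the unused bits uniformly and applies the same function.

### 5.3 Error Analysis

Fix an admissible $x^n$. By (14), all estimates below are uniform in $x^n$.

For the eavesdropper, consider the joint law of the first layer and $(m_0,m_1)$. Apply Lemma 4 for each $m_0$, using $r_1=I_1+\delta$. The law produced by the encoder is then within $o(1)$ of the planted law, in which $(m_0,m_1)$ is uniform, its codeword has density $p(\tilde z^n|x^n)$, and all other codewords have density $p(\tilde z^n)$.

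Next apply Lemma 4 for each $z^n$, using $r_0+r_1>I_3+\delta$, and average over $p(z^n|x^n)$. The law produced by the emulator is within $o(1)$ of the same planted law. The codebook has the same marginal in the two experiments. So the second term of (1), averaged over the codebook, vanishes.

For the legitimate user, let $f_m$ be the density of $\hat Y^n$ given the codebook and $m_0=m$. Let $f'_m\le f_m$ be what remains after discarding the pairs $(\tilde y^n,y^n)$ with $\ell_4>\gamma_4$. The functions $f'_m$ are i.i.d., and $f'_m\le\gamma_4\,p(y^n|x^n)$.

By Lemma 4 applied to each layer in turn, the selected $\tilde y^n$, averaged over the codebook, has a law within $o(1)$ of $p(\tilde y^n|x^n)$. Together with (14), this gives

$$
\|\mathbb Ef_m-p(\cdot|x^n)\|_1\to0,\qquad \mathbb E\|f_m-f_m'\|_1\to0 .
$$

Let $L_0\ge e^{nr_0}$ be the number of values of $m_0$. A pointwise variance bound and the Cauchy–Schwarz inequality give

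$$
\mathbb E\Big\|\frac1{L_0}\sum_mf'_m-\mathbb Ef'_1\Big\|_1
\le\int\sqrt{\frac{\gamma_4\,p(y^n|x^n)\,\mathbb Ef'_1(y^n)}{L_0}}\,dy^n\le\sqrt{\frac{\gamma_4}{L_0}}\to0 .
$$

Hence the first term of (1) also vanishes on average.

### 5.4 Fixing the Codebook

We remove the randomness of the codebook by the elimination technique of [20]. Choose a Euclidean $(1/n)$-net of the admissible inputs with $e^{O(n\log n)}$ points, and draw $n^2$ independent codebooks.

At a given net point, Hoeffding's inequality shows that their average error exceeds its mean by $n^{-1/4}$ with probability at most $e^{-n^{3/2}/2}$. So some list of $n^2$ codebooks has vanishing average error uniformly over the net.

The transmitter rounds its input to the net, picks a codebook uniformly from the list, and prefixes its number to the public string. The emulator also picks this number uniformly. The slack in (15) absorbs the $O(\log n)$ extra bits, and rounding changes the channel output laws by $O(1/n)$. The resulting code has vanishing error on all admissible inputs, which proves Theorem 2.

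## 6 Proof of Theorem 3

The set described by (6) is closed, because $J\succeq S^{-1}$ and a bound on $|J|$ confine $J$ to a compact set. Taking $J'=\tilde J_Z$ and $J=\tilde J_Y\vee\tilde J_Z$ in Theorem 2 shows that this set contains $\mathcal R_\infty(S)$.

Conversely, any allowed $J'$ equals $S^{-1}+H_Z^\top QH_Z$ with $0\preceq Q\preceq\Sigma_Z^{-1}$. Let $\tilde\Sigma_Z^{-1}\to Q$ and $\tilde\Sigma_Y\to\Sigma_Y$. The first two bounds in (5) converge to those in (6) with $J_Y\vee J'$ in place of $J$. Since $|J_Y\vee J'|\le|J|$ by Lemma 1, the two sets are equal.

Lemma 1 also gives

$$
\frac{|J|}{|J'|}\ge\frac{|J_Y\vee J'|}{|J'|}=\frac{|J_Y|}{|J_Y\wedge J'|}\ge\frac{|J_Y|}{|J_Y\wedge J_Z|}=e^{2C_S},
$$

with equality for $(J,J')=(J_Y\vee J_Z,J_Z)$. Further, $|J|\ge|J_Y|$, with equality for $(J,J')=(J_Y,S^{-1})$. This proves the two minima.

Suppose that one pair attains both. Then $J=J_Y$, so $J'$ is a common lower bound of $J_Y$ and $J_Z$ with $|J'|\ge|J_Y\wedge J_Z|$. By the uniqueness in Lemma 1, $J'=J_Y\wedge J_Z$, and (7) follows. If (7) holds, the choice $(J,J')=(J_Y,J_Y\wedge J_Z)$ is allowed and attains both minima.

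## 7 Proof of Theorem 4

A code for the power constraint is also a code for every $S$ with $\mathrm{tr}\,S\le P$. This gives one inclusion.

For the other, take a triple in the intersection and add $7\delta$ to $R_s$. By Theorem 2 and (8),

$$
\inf_\theta\phi(\theta,S)\le-6\delta\qquad\text{whenever }S\succ0,\ \ \mathrm{tr}\,S\le P':=Pe^{2\delta/t}.
$$

Choose $\eta>0$ with $P+3t\eta\le P'$. Rotate the input coordinates so that $H_Z=[\bar H\ \ 0]$ with $\bar H$ invertible. Then $H_ZSH_Z^\top$ is determined by the leading $r_Z\times r_Z$ block $S_{11}$. Define

$$
\mathcal K_\Gamma=\{S\succeq\eta I:\ \mathrm{tr}\,S\le P',\ S_{11}=\Gamma\}.
$$

**Lemma 5.** *If $\mathcal K_\Gamma$ is nonempty, then*

$$
\inf_\theta\max_{S\in\mathcal K_\Gamma}\phi(\theta,S)=\max_{S\in\mathcal K_\Gamma}\inf_\theta\phi(\theta,S).
$$

The proof is in Appendix E. The lemma provides one enhancement $\theta_\Gamma$ with $\phi(\theta_\Gamma,S)\le-5\delta$ throughout $\mathcal K_\Gamma$.

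To let the emulator reproduce $\Gamma$, we use rounding with a shared random offset, as in [21]. Fix an integer $\kappa$ and let $\tau=\eta/t$. Include in the random codebook an offset $u$ that is uniform on $\{j\tau/\kappa:0\le j<\kappa\}$.

The transmitter rounds each entry of $\hat S(x^n)+2\eta I$ to the nearest point of $u+\tau\mathbb Z$. The resulting matrix $S$ ranges over a finite set that does not depend on $n$, and

$$
\hat S(x^n)+\eta I\preceq S\preceq\hat S(x^n)+3\eta I .
$$

Thus $S\in\mathcal K_\Gamma$ for $\Gamma=S_{11}$. The transmitter prefixes $\Gamma$ to the public string, sends $S$ confidentially, and runs the code of Section 5.2 for $(\theta_\Gamma,S)$.

The density $p(\tilde z^n)$, the ratios $\ell_1,\ell_3$ and the rates $r_0,r_1$ depend only on $\Gamma$. We therefore use one first layer for each $\Gamma$, and one second layer for each $S$. An emulator that knows $\Gamma$ needs no further knowledge of $S$, and by Section 5.3 the expected error with such an emulator vanishes.

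The actual emulator estimates the leading block of $\hat S(x^n)$ by

$$
\bar H^{-1}\Big(\frac1n\sum_iZ_iZ_i^\top-\Sigma_Z\Big)\bar H^{-\top},
$$

whose mean squared error is $O(1/n)$, uniformly over admissible inputs. It adds $2\eta I$ and rounds with the same offset.

Two numbers at distance less than $\tau/\kappa$ are rounded differently for at most one offset. Hence the emulator recovers $\Gamma$ except with probability $r_Z^2/\kappa+o(1)$, and the expected error obeys the same bound.

We fix the codebook and the offset as in Section 5.4. Letting $\kappa$ grow slowly with $n$, and then letting $\delta\to0$, completes the proof.

## 8 Conclusions

We have determined the rates of common randomness, public communication and confidential communication needed to simulate a Gaussian MIMO wiretap channel, under a covariance or a total power constraint. The confidential cost equals the secrecy capacity. Under a covariance constraint and with unlimited common randomness, the channel can be built from the rates it delivers exactly when $J_Y\wedge J_Z\succeq S^{-1}$.

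These results concern block simulation of the two marginal channels. They do not cover the reproduction of a prescribed correlation between the two noises.

## Appendix A: Proof of Lemma 1

By congruence, we may take $G=I$. If $0\prec M\preceq A,B$, Hadamard's inequality gives

$$
|M|\le\prod_iM_{ii}\le\prod_i\min\{a_i,b_i\},
$$

with equality only for $M=A\wedge B$. Applying this to $A^{-1}$ and $B^{-1}$ gives the claim on upper bounds. The product identity is immediate.

## Appendix B: Proof of Lemma 2

We have $|\Omega|=|S||\Sigma_Y|$ and

$$
\Omega^{-1}=\begin{pmatrix}J_Y&-H_Y^\top\Sigma_Y^{-1}\\-\Sigma_Y^{-1}H_Y&\Sigma_Y^{-1}\end{pmatrix}.
$$

Let $D_2=\Sigma_Y-\tilde\Sigma_Y$. After inversion and a Schur complement, the first constraint in (10) is equivalent to

$$
D_1^{-1}\succeq J_Y+H_Y^\top\Sigma_Y^{-1}(D_2^{-1}-\Sigma_Y^{-1})^{-1}\Sigma_Y^{-1}H_Y=\tilde J_Y, \tag{16}
$$

where the equality is the matrix inversion lemma. Also, by (9),

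$$
\tilde J_Z^{-1}=\mathrm{Cov}(X|\tilde Z)=J_Z^{-1}+F\,\mathrm{Cov}(Z|\tilde Z)F^\top . \tag{17}
$$

(a) Membership follows from (16) and (17). Moreover,

$$
\frac12\log\frac{|K_Z|}{|D_4(\theta)|}=I(Z;\tilde Z)=I(X;\tilde Z)+I(Z;\tilde Z|X)=\tilde C_Z+\Delta_Z .
$$

The four logarithmic terms in (11) are therefore $\tilde C_S$, $\ \tilde C_S+\tilde C_Z$, $\ \tilde C_S+\tilde C_Z+\Delta_Y$ and $\tilde C_S+\tilde C_Z+\Delta_Z$.

(b) By (10) and (16), $D_1^{-1}$ dominates both $\tilde J_Y$ and $\tilde J_Z$. So $|D_1|\le|D_1(\theta)|$ by Lemma 1. By (10), (17) and the injectivity of $F$, we have $D_4\preceq D_4(\theta)$. The claim now follows from (a).

(c) Multiplying the first constraint in (10) by $[-H_Y\ \ I]$ and its transpose gives $D_2\preceq\Sigma_Y$. Since $0\preceq D_3-J_Z^{-1}\preceq FK_ZF^\top$, we can write $D_3=J_Z^{-1}+FQF^\top$ with $0\preceq Q\preceq K_Z$.

Replace $D$ by $(1-\eta)D+\eta D(\theta)$, which lies in $\mathcal F(S)$. Then $0\prec D_2\prec\Sigma_Y$ and $0\prec Q\prec K_Z$. The enhancement

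$$
\theta'=\big(\Sigma_Y-D_2,\ \ \Sigma_Z+(Q^{-1}-K_Z^{-1})^{-1}\big)
$$

has $\mathrm{Cov}(Z|\tilde Z)=Q$, so by (17) it satisfies the hypothesis of (b). Letting $\eta\to0$ finishes the proof.

## Appendix C: Proof of Lemma 3

Let $\mathcal F_\alpha$ be the set defined by (10) with $\alpha\Omega$ in place of $\Omega$. It is compact and convex, and it contains positive-definite quadruples. Denote by $(T_k^n,O_k)$, for $k=1,\dots,4$, the pairs

$$
(X^n,V),\qquad(\bar Y^n,V),\qquad(X^n,U),\qquad(Z^n,U).
$$

Given a positive-definite $D\in\mathcal F_\alpha$, let $G_k^n$ be i.i.d. $\mathcal N(0,D_k)$ and independent of these variables. For $s\ge0$, define

$$
M_k(s)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{Cov}\big(T_{k,i}\,\big|\,O_k,\ \sqrt s\,T_k^n+G_k^n\big).
$$

**An entropy formula.** The I-MMSE relation [4] states that, for inputs of finite power, the derivative of $I(T_k^n;\sqrt sT_k^n+G_k^n|O_k)$ with respect to $s$ is $\frac n2\mathrm{tr}(D_k^{-1}M_k(s))$. If $d_k$ is the order of $D_k$, this mutual information equals

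$$
h(T_k^n+G_k^n/\sqrt s\,|O_k)+\frac{nd_k}2\log s-\frac n2\log|2\pi eD_k| .
$$

The first term tends to $h_k$ as $s\to\infty$. Indeed, it is at least $h_k$, and entropy is upper semicontinuous under weak convergence with convergent second moments. Hence

$$
\int_0^\infty\Big[\mathrm{tr}\big(D_k^{-1}M_k(s)\big)-\frac{d_k}{1+s}\Big]ds=-g_k(D),\qquad g_k(D):=\log|2\pi eD_k|-\frac2nh_k . \tag{18}
$$

**Invariance of the constraints.** We claim that, for every $s\ge0$,

$$
(1+s)\big(M_1(s),M_2(s),M_3(s),M_4(s)\big)\in\mathcal F_\alpha. \tag{19}
$$

We use the following bound twice. Suppose that the averaged second-moment matrix of a sequence $T^n$ and the covariance of the noise $G$ are both at most $K$. The linear estimate $\frac{\sqrt s}{1+s}(\sqrt sT+G)$ has error $(T-\sqrt sG)/(1+s)$. So the averaged minimum error matrix is at most $K/(1+s)$.

Take $G_1^n$ and $G_2^n$ independent. Since $X^n$ and $\bar Y^n$ are independent given $V$, the error matrix for estimating both from $V$ and both noisy observations is $\mathrm{diag}(M_1,M_2)$. The bound with $K=\alpha\Omega$ gives $(1+s)\,\mathrm{diag}(M_1,M_2)\preceq\alpha\Omega$. The bound with $K=S$ gives $(1+s)M_3\preceq S$.

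Since $U$ is a function of $V$ and $D_1\preceq D_3$, the observations that define $M_3$ are a degraded version of those that define $M_1$. Hence $M_1\preceq M_3$.

For the last constraint we argue as in [5]. Because $X^n\to Z^n\to U$, the sequence $N^n$ in (9) is independent of $(Z^n,U)$. By (10), we may write $G_3=FG_4+G'+G''$ with independent Gaussian terms, where $G'\sim\mathcal N(0,J_Z^{-1})$. The observations

$$
U,\qquad \sqrt sZ^n+G_4^n,\qquad \sqrt sN^n+(G')^n,\qquad (G'')^n
$$

determine $\sqrt sX^n+G_3^n$. The error matrix for estimating $X=FZ+N$ from them is $FM_4F^\top+J_Z^{-1}/(1+s)$, which is therefore at most $M_3$. This proves (19).

**Choice of $D$.** The function $\sum_kg_k(D)^2$ is continuous on the positive-definite part of $\mathcal F_\alpha$, and it tends to infinity when some $D_k$ becomes singular. So it has a positive-definite minimizer $D$. As $\mathcal F_\alpha$ is convex, the directional derivatives at $D$ satisfy

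$$
\sum_kg_k(D)\big[\mathrm{tr}(D_k^{-1}D_k')-d_k\big]\ge0\qquad\text{for all }D'\in\mathcal F_\alpha .
$$

Take $D'$ to be the quadruple in (19), divide by $1+s$, and integrate over $s$. By (18), the result is $-\sum_kg_k(D)^2\ge0$. Thus every $g_k(D)$ is zero, as required.

## Appendix D: Proof of Lemma 4

The planted law has density $\frac1L\ell(c_\nu)\prod_iq(c_i)$. Given the codewords, $\nu$ therefore has the same conditional law in both experiments. The distance between the two laws is

$$
\frac12\,\mathbb E_q\Big|\frac1L\sum_i\ell(c_i)-1\Big| .
$$

Split $\ell$ into $\ell\,\mathbf 1\{\ell>\gamma\}$ and $\ell\,\mathbf 1\{\ell\le\gamma\}$, and center each part. The first part has mean $\Pr_p[\ell>\gamma]$ and contributes at most this amount. The second has variance at most $\gamma$ and contributes at most $\sqrt{\gamma/L}$.

## Appendix E: Proof of Lemma 5

The set $\mathcal K_\Gamma$ is compact and convex, and $\phi$ is continuous in $S$. By Fan's minimax theorem [22], the claimed equality holds if the following two conditions are met.

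1. For each $\theta$, the function $\phi(\theta,\cdot)$ is concave on $\mathcal K_\Gamma$.
2. For all $\theta_0,\theta_1$ and $\lambda\in[0,1]$, some $\theta$ satisfies $\phi(\theta,S)\le(1-\lambda)\phi(\theta_0,S)+\lambda\phi(\theta_1,S)$ for every $S\in\mathcal K_\Gamma$.

On $\mathcal K_\Gamma$, the matrix $K=H_ZSH_Z^\top$ is fixed, so $\phi-\tilde C_S$ does not depend on $S$. By Lemma 1,

$$
\tilde C_S=\min_G\frac12\log\big|I+G^\top\tilde J_Z^{-1}G\big|,
$$

where $G$ ranges over square matrices with $GG^\top\succeq H_Y^\top\tilde\Sigma_Y^{-1}H_Y-H_Z^\top\tilde\Sigma_Z^{-1}H_Z$.

Each quadratic form of $\tilde J_Z^{-1}=\mathrm{Cov}(X|\tilde Z)$ is a minimum, over linear estimators, of affine functions of $S$. Hence $\tilde J_Z^{-1}$ is matrix concave in $S$. Since $\log|\cdot|$ is concave and increasing, the first condition follows.

For the second condition, we use the weighted geometric mean

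$$
A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^\lambda A^{1/2},
$$

extended to semi-definite matrices by decreasing limits. This mean is monotone and superadditive, respects direct sums, and satisfies $A\#A=A$. It also satisfies $F(A\#B)F^\top\preceq(FAF^\top)\#(FBF^\top)$, with equality for invertible $F$ [23].

These properties show that the componentwise mean $D=D(\theta_0)\#D(\theta_1)$ satisfies (10). Since $\log|A\#B|=(1-\lambda)\log|A|+\lambda\log|B|$, Lemma 2(a) gives

$$
\psi(D,S)\le(1-\lambda)\phi(\theta_0,S)+\lambda\phi(\theta_1,S).
$$

By Lemma 2(b), it remains to find one $\theta$, independent of $S$, with $D_2(\theta)=D_2$ and $D_3(\theta)=D_3$. The matrix $D_2$ does not involve $S$, and $0\prec D_2\prec\Sigma_Y$. We take $\tilde\Sigma_Y=\Sigma_Y-D_2$.

For $D_3$, use linear coordinates $(H_ZX,X^\perp)$ in which the two parts of $X\sim\mathcal N(0,S)$ are independent. In these coordinates,

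$$
D_3(\theta)=\mathrm{diag}\big(\Xi(\theta),\mathrm{Cov}(X^\perp)\big),\qquad \Xi(\theta)=(K^{-1}+\tilde\Sigma_Z^{-1})^{-1}.
$$

So we need $\Xi(\theta)=\Xi(\theta_0)\#\Xi(\theta_1)$. As $\tilde\Sigma_Z$ ranges over all matrices with $\tilde\Sigma_Z\succ\Sigma_Z$, the matrix $\Xi$ ranges over

$$
(K^{-1}+\Sigma_Z^{-1})^{-1}\prec\Xi\prec K .
$$

This set is closed under $\#$. The required $\tilde\Sigma_Z$ therefore exists, and it depends on $S$ only through the fixed matrix $K$. This proves the second condition.
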